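\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Why does the largest singular value count asymmetric communities?\\ A short proof for multi-layer directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qing (2026) estimates the numbers of sender and receiver communities of a multi-layer stochastic co-block model by comparing the largest singular value of a residual matrix with 2. We give a short, self-contained proof of the main theorem of that paper, the consistency of this estimator, together with the underlying dichotomy between correct and underfitted models. The assumptions, growth rates and admissible thresholds are unchanged. Underfitting is handled by one deterministic inequality that holds for all fitted labels at once. The plug-in error is handled by one second moment. The oracle residual is bounded by applying the Cauchy--Schwarz inequality to a transfer matrix. No result of random matrix theory is quoted, and the only tail inequality used is Markov's.
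\end{abstract}

\section{Introduction}
In a directed network, nodes that send edges alike need not receive edges alike. The stochastic co-block model \cite{RQY} therefore gives each node a sender label and a receiver label, and its multi-layer version \cite{Su} shares these labels among several networks on the same nodes. Co-clustering methods for these models take the two numbers of communities as input, so these numbers have to be estimated first.

One approach is to fit models of increasing size until the standardized residual looks like noise. Bickel and Sarkar \cite{BS} and Lei \cite{Lei} developed spectral tests of this kind for undirected networks. Watanabe and Suzuki \cite{WS} treated latent block models, and Qing \cite{Q25} treated directed networks with one layer. The multi-layer procedure, called MLDiGoF, is due to Qing \cite{Q26}. The main theorem of \cite{Q26}, its Theorem 3, states that MLDiGoF is consistent even when the numbers of layers and communities grow. It rests on a dichotomy, Theorems 1 and 2 there: the test statistic is at most $o_P(1)$ for the true model and diverges for underfitted models.

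The only earlier proof we know is the one in \cite{Q26}. Under the null hypothesis it combines blockwise Bernstein bounds with the random matrix inequality of Bandeira and van Handel \cite{BvH}. Under the alternative it uses a ten-step argument with a second application of that inequality, followed by a union bound over candidate models. We replace all of this with three elementary lemmas.

\begin{itemize}
\item \textbf{A direct bound for the oracle residual.} The random matrix estimate is proved here in about a page, with no enumeration of walks, Gaussian comparison or concentration of measure (Lemma \ref{lem:norm}). It is applied once, to one matrix.
\item \textbf{A second moment for the plug-in error.} The total squared error of the fitted probabilities, averaged over layers, has expectation at most twice the number of blocks. This controls both the numerators and the denominators of the residual (Lemma \ref{lem:plug}).
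\item \textbf{A deterministic inequality for underfitting.} If a labelling has too few classes on one side, the fitted and oracle residuals cannot both have small norm (Lemma \ref{lem:under}). The dependence of the labels on the data is then irrelevant, and no union bound over candidates is needed.
\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:test} states the three lemmas and the dichotomy, Section \ref{sec:select} states the consistency results, and Section \ref{sec:concl} concludes. The proofs are in the Appendix. Theorems 1--3 are numbered as in \cite{Q26}.

\section{Model and problem setup}\label{sec:model}
The model, assumptions, statistics and algorithms are those of \cite{Q26}. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the largest singular value and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $n\ge2$.

\subsection{The multi-layer stochastic co-block model}
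\begin{defin}[ML-ScBM]
Fix sender labels $g^s\in[K_s]^n$, receiver labels $g^r\in[K_r]^n$ and matrices $B^{(1)},\dots,B^{(L)}\in[0,1]^{K_s\times K_r}$. The adjacency matrices $A^{(1)},\dots,A^{(L)}\in\{0,1\}^{n\times n}$ have zero diagonals. All their other entries are independent, with
\[
\PP\bigl(A^{(\ell)}(i,j)=1\bigr)=B^{(\ell)}_{ij}:=B^{(\ell)}\bigl(g^s(i),g^r(j)\bigr).
\]
\end{defin}

\subsection{Problem statement}
The task is to recover $(K_s,K_r)$ from the adjacency matrices. For a candidate pair $(k_s,k_r)$, the null hypothesis $H_0$ is $(k_s,k_r)=(K_s,K_r)$. The alternative $H_1$ is that the candidate is \emph{underfitted}, meaning $k_s<K_s$ or $k_r<K_r$. A community detection algorithm $\mathcal M$ returns labels $\hat g^s\in[k_s]^n$ and $\hat g^r\in[k_r]^n$ for each candidate. In \cite{Q26}, $\mathcal M$ is the spectral method of \cite{Su}. It enters the theory only through Assumption \ref{a4}.

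\subsection{Technical assumptions}
The constants $\delta\in(0,1/2)$, $c_0>0$ and $\eta>0$ below are fixed. All other parameters may depend on $n$. Put
\[
K=\max(K_s,K_r),\qquad \alpha_n=K\sqrt{\frac{L\log n}{n}},\qquad \beta_n=\frac{\sqrt{nL}}{K^{3/2}}.
\]

\begin{assum}\label{a1}
All entries of $B^{(1)},\dots,B^{(L)}$ lie in $[\delta,1-\delta]$.
\end{assum}
\begin{assum}\label{a2}
Every sender community has at least $c_0n/K_s$ nodes, and every receiver community has at least $c_0n/K_r$ nodes.
\end{assum}
\begin{assum}\label{a3}
$\alpha_n\to0$.
\end{assum}
\begin{assum}\label{a4}
Given the candidate $(K_s,K_r)$, the algorithm $\mathcal M$ returns the true sender and receiver partitions with probability tending to one.
\end{assum}

Two further conditions are used under the alternative.
\begin{enumerate}
\item[(A1)] Any two distinct rows of $L^{-1}\sum_\ell B^{(\ell)}$ differ by at least $\eta$ in some entry, and so do any two distinct columns. Here ``distinct'' refers to the indices.
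\item[(A2)] $\beta_n\to\infty$.
\end{enumerate}

\section{The spectral goodness-of-fit test}\label{sec:test}

\subsection{The oracle statistic and its upper bound}
Let $\bar A=\sum_\ell A^{(\ell)}$. For all $i,j$, including $i=j$, let
\[
P(i,j)=\sum_{\ell=1}^L B^{(\ell)}_{ij},\qquad
D(i,j)=\Bigl((n-1)\sum_{\ell=1}^L B^{(\ell)}_{ij}\bigl(1-B^{(\ell)}_{ij}\bigr)\Bigr)^{1/2}.
\]
The oracle residual $R$ has zero diagonal and entries $R(i,j)=(\bar A(i,j)-P(i,j))/D(i,j)$ for $i\ne j$. The oracle statistic is $\|R\|-2$.

\begin{lem}[Norm of a matrix with bounded independent entries]\label{lem:norm}
Let $X$ be a real $n\times n$ matrix with independent centered entries, bounded in absolute value by $b>0$. Suppose that the variances in each row and in each column sum to at most $1$. If $a:=b\sqrt{\log(2n)}\le1$, then
\[
\PP\bigl(\|X\|>2+55a\bigr)\le\frac1{2n}.
\]
\end{lem}

The off-diagonal entries of $R$ are independent and centered, with variance $1/(n-1)$. By Assumption \ref{a1},
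\begin{equation}\label{eq:D}
\frac{(n-1)L\delta}{2}\le D(i,j)^2\le\frac{nL}{4},\qquad
|R(i,j)|\le\frac{L}{D(i,j)}\le b_n:=2\sqrt{\frac{L}{\delta n}}.
\end{equation}
We have $b_n\sqrt{\log(2n)}\le\sqrt{8/\delta}\,\alpha_n$. So under Assumptions \ref{a1} and \ref{a3}, Lemma \ref{lem:norm} gives
\begin{equation}\label{eq:oracle}
\PP\bigl(\|R\|\le2+156\,\delta^{-1/2}\alpha_n\bigr)\to1.
\end{equation}

\begin{rem}[Earlier norm bounds]
An error of order $a$ is what allows every threshold in Theorem \ref{thm:main}. The tail bound of \cite{BvH} has leading term $2(1+\varepsilon)$ and a constant that depends on $\varepsilon$. The proof in \cite{Q26} treats this constant as universal while letting $\varepsilon\to0$. Direct use of the moment bound of Lata{\l}a, van Handel and Youssef \cite[Theorem 4.8]{LvHY} gives an error of order $a^{2/3}$. Brailovskaya and van Handel \cite{BrvH} obtain order $a$ and better, but for symmetrically distributed entries, which $R$ need not have.

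Our proof uses the trace method and sorts the steps of a walk into types, an idea going back to F\"uredi and Koml\'os \cite{FK}. The closest argument we know is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock}. They represent a Gaussian matrix by a creation operator plus its adjoint and bound the result on a subspace of low degree. Our transfer matrix has the same form, with a third part that accounts for moments of order three and higher. The additional step here is to absorb almost all of this part into the creation operator.
\end{rem}

\subsection{The practical statistic and its dichotomy}
Given any labels $\hat g^s,\hat g^r$, let $\hat B^{(\ell)}(k,l)$ be the average of $A^{(\ell)}$ over the block $\{i:\hat g^s(i)=k\}\times\{j:\hat g^r(j)=l\}$, diagonal positions included. Define $\hat P,\hat D,\hat R$ in the same way as $P,D,R$, with $\hat B^{(\ell)}(\hat g^s(i),\hat g^r(j))$ in place of $B^{(\ell)}_{ij}$. If $\hat D$ vanishes on a block, then every layer is constant on it, so $\bar A-\hat P$ vanishes there too, and we set $\hat R=0$ on that block. The test statistic is
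\[
\hat T_n=\|\hat R\|-2.
\]
We write $\hat T_n(k_s,k_r)$ when the labels are those returned by $\mathcal M$ for the candidate $(k_s,k_r)$. Both halves of the dichotomy come from the identity
\begin{equation}\label{eq:id}
P(i,j)-\hat P(i,j)=\hat D(i,j)\hat R(i,j)-D(i,j)R(i,j),\qquad i\ne j.
\end{equation}

\begin{lem}[Plug-in error]\label{lem:plug}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\hat R$ be computed from the true labels. Then $\|\hat R-R\|_F\le10\,\delta^{-3/2}\alpha_n$ with probability tending to one.
\end{lem}

\begin{thm}[Behavior of $\hat T_n$ under $H_0$]\label{thm:null}
Under Assumptions \ref{a1}--\ref{a4},
\[
\PP\bigl(\hat T_n(K_s,K_r)\le88\,\delta^{-3/2}\alpha_n\bigr)\to1.
\]
In particular, $\PP(\hat T_n(K_s,K_r)<\epsilon)\to1$ for every $\epsilon>0$.
\end{thm}

\begin{lem}[Deterministic bound under underfitting]\label{lem:under}
Let Assumptions \ref{a1} and \ref{a2} and condition (A1) hold. For every realization of the network, every underfitted pair $(k_s,k_r)$ and all labels $\hat g^s\in[k_s]^n$, $\hat g^r\in[k_r]^n$,
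\[
\|\hat R\|+\|R\|\ge c_0\eta\,\beta_n-2\sqrt{L/n}.
\]
\end{lem}

\begin{thm}[Behavior of $\hat T_n$ under $H_1$]\label{thm:power}
Under Assumptions \ref{a1}--\ref{a3} and condition (A1),
\[
\PP\bigl(\hat T_n(k_s,k_r)\ge c_0\eta\,\beta_n-5\ \text{ for all underfitted }(k_s,k_r)\bigr)\to1.
\]
In particular, if (A2) also holds, then $\hat T_n\to\infty$ in probability under $H_1$.
\end{thm}

\begin{rem}[The pigeonhole step]
The argument in \cite{Q26} assumes that some fitted class contains two entire true communities, which arbitrary labels need not satisfy. It also uses $k_r\le K_r$ when $k_s<K_s$, which fails for the candidate $(1,3)$ when the truth is $(2,2)$. We use only large pieces of two true communities, a standard device in this area (compare \cite{Lei,CL}). We also leave the receiver community whole instead of dividing it among the fitted classes. This keeps the rate $\beta_n$ and places no restriction on $k_r$.
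\end{rem}

\section{Sequential selection of the community numbers}\label{sec:select}

\subsection{Consistency of the MLDiGoF algorithm}
List the pairs in $[K_{\rm cand}]^2$ by increasing $k_s+k_r$, breaking ties by increasing $k_s$. Here $K_{\rm cand}$ is any bound with $K_{\rm cand}\ge K$ for large $n$. The default value $\lfloor\sqrt{n/\log n}\rfloor$ qualifies by Assumption \ref{a3}. Given a threshold $t_n>0$, MLDiGoF returns the first pair with $\hat T_n(k_s,k_r)<t_n$, or the last pair if there is none.

\begin{thm}[Consistency of MLDiGoF]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} and conditions (A1) and (A2) hold, and suppose that
\[
\text{(C1)}\quad\alpha_n=o(t_n),\qquad\qquad\text{(C2)}\quad t_n=o(\beta_n).
\]
Then the output $(\hat K_s,\hat K_r)$ of MLDiGoF satisfies $\PP\bigl((\hat K_s,\hat K_r)=(K_s,K_r)\bigr)\to1$.
\end{thm}

\subsection{The ratio-based variant MLRDiGoF}
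The same estimates cover the second algorithm of \cite{Q26}. Let $\hat T_n(m)$ be the statistic of the $m$th pair in the list, and let $m_*$ be the position of $(K_s,K_r)$. For $m\ge2$ put $r_m=|\hat T_n(m-1)/\hat T_n(m)|$, with $r_m=\infty$ if the denominator is zero. MLRDiGoF returns $(1,1)$ if $\hat T_n(1)<t_n$. Otherwise it returns the first pair whose ratio exceeds a second threshold $\tau_n$, or the last pair if there is none.

\begin{thm}[Consistency of MLRDiGoF]\label{thm:ratio}
Assume the hypotheses of Theorem \ref{thm:main}, and put $\kappa=3K^{3/2}/(c_0\eta)$. With probability tending to one, $r_m\le\kappa$ for all $2\le m<m_*$, and $r_{m_*}\ge c_0\eta\beta_n/4$ if $m_*>1$. Consequently, MLRDiGoF is consistent whenever $\tau_n\ge\kappa$ for large $n$ and $\tau_n=o(\beta_n)$.
\end{thm}

\begin{rem}[Interpretation of conditions]
Theorems 4 and 5 of \cite{Q26} concern fixed $K$, and the constant in their proofs absorbs the factor $K^{3/2}$. For fixed $K$, condition (A2) is automatic, and their requirement $\tau_n=o(\sqrt{n/\log n})$ implies $\tau_n=o(\beta_n)$. Those statements list no condition on $t_n$, although the first step of the algorithm needs one. We use (C1) only when the true pair is $(1,1)$.
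\end{rem}

\section{Conclusion}\label{sec:concl}
The consistency of MLDiGoF depends on three events: the oracle residual has norm at most $2+O(\alpha_n)$, the true block averages have small total squared error, and the labels are recovered at the true pair. The first event alone forces the rejection of every underfitted model, whatever the clustering algorithm returns. Exact recovery is used only to accept the true model, so any weakening of Assumption \ref{a4} would require new work only in Theorem \ref{thm:null}.

\appendix

\section{Proofs for the test statistics}

\subsection{Proof of Lemma \ref{lem:norm}}
\begin{proof}
Let $N=2n$ and $H=\bigl(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\bigr)$, so that $\|H\|=\|X\|$. The matrix $H$ is symmetric with zero diagonal. Its entries $H_e$, indexed by the edges $e=ij$ of the complete graph on $[N]$, are independent. Their standard deviations satisfy $s_e\le b$ and $\sum_js_{ij}^2\le1$. Fix an integer $p\ge1$.

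\medskip\noindent\textbf{Step 1: Pass to a transfer matrix.}
A \emph{state} is a pair $(F,i)$, where $F$ is a set of at most $p$ edges and $i\in[N]$. Its \emph{degree} is $\deg_F(i)$, the number of edges of $F$ at $i$. For each edge $e=ij$ we allow the following moves between states:
\[
\begin{array}{llll}
\text{opening:}&(F,i)\to(F\cup\{e\},j)&\text{if }e\notin F,\ |F|<p,&\text{with weight }s_e;\\[2pt]
\text{closing:}&(F,i)\to(F\setminus\{e\},j)&\text{if }e\in F,&\text{with weight }s_e;\\[2pt]
\text{passing:}&(F,i)\to(F,j)&\text{if }e\in F,&\text{with weight }b.
\end{array}
\]
Let $\Gamma(x,y)$ be the weight of the move from state $x$ to state $y$, or $0$ if there is no such move.

Expand $\E\operatorname{tr}H^{2p}$ over closed walks $i_0,i_1,\dots,i_{2p}=i_0$ in the complete graph. A walk that uses some edge exactly once contributes $0$. Any other walk uses each of its edges $k_e\ge2$ times, so it has at most $p$ edges and contributes at most $\prod_es_e^2b^{k_e-2}$. For such a walk, let $F_t$ be the set of edges used both in the first $t$ steps and in the remaining steps. Then $(F_t,i_t)_{t=0}^{2p}$ is a sequence of moves from $(\emptyset,i_0)$ to itself: the first use of an edge is an opening, its last use is a closing, and its other uses are passings. The product of the weights is exactly $\prod_es_e^2b^{k_e-2}$. Distinct walks give distinct sequences, and all weights are nonnegative. Hence
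\begin{equation}\label{eq:trace}
\E\|H\|^{2p}\le\E\operatorname{tr}H^{2p}\le\sum_{i=1}^N\Gamma^{2p}\bigl((\emptyset,i),(\emptyset,i)\bigr)\le N\|\Gamma\|^{2p}.
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the transfer matrix.}
Let $G$ be the part of $\Gamma$ consisting of all openings and of the passings into states of degree at least $2$. Let $J$ be the part consisting of the passings between two states of degree $1$. Both ends of a passing have degree at least $1$, so every move not in $G$ or $J$ is the reverse of a move in $G$ with the same weight. Thus $0\le\Gamma\le G+G^\top+J$ entrywise. The matrix $J$ is symmetric with at most one nonzero entry in each row, so $\|J\|\le b$. Since the norm is monotone on nonnegative matrices,
\[
\|\Gamma\|\le2\|G\|+b.
\]

Let $\nu(y)$ be the number of moves of $G$ into the state $y=(F',j)$. Each of them uses an edge of $F'$ at $j$. Therefore $\nu(y)\le2\deg_{F'}(j)$, and $\nu(y)=1$ if $\deg_{F'}(j)=1$, because $G$ has no passing into such a state.

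Now fix $x=(F,i)$. For each vertex $j$, at most one move of $G$ leads from $x$ to a state $y$ at $j$. If $\deg_F(j)=0$, this move is an opening and $y$ has degree $1$, so $G(x,y)^2\nu(y)=s_{ij}^2$. Otherwise $G(x,y)^2\nu(y)\le2b^2(\deg_F(j)+1)\le4b^2\deg_F(j)$. Since $\sum_j\deg_F(j)\le2p$, we obtain $\sum_yG(x,y)^2\nu(y)\le1+8pb^2$. By the Cauchy--Schwarz inequality, every real vector $f$ satisfies
\[
\sum_y\Bigl(\sum_xf(x)G(x,y)\Bigr)^2\le\sum_y\nu(y)\sum_xf(x)^2G(x,y)^2\le(1+8pb^2)\sum_xf(x)^2.
\]
Thus $\|G\|\le\sqrt{1+8pb^2}\le1+4pb^2$, and $\|\Gamma\|\le2+8pb^2+b$.

\medskip\noindent\textbf{Step 3: Choose $p$.}
Take $p=\lceil\sqrt{\log N}/b\rceil$, so that $pa\ge\log N$. Since $b\le a\le1$, we have $pb^2\le a+b^2\le2a$ and hence $\|\Gamma\|\le2+17a$. By \eqref{eq:trace} and Markov's inequality,
\[
\PP\bigl(\|H\|>(2+17a)\exp(a)\bigr)\le N\exp(-2pa)\le1/N.
\]
Finally, $(2+17a)\exp(a)\le(2+17a)(1+2a)\le2+55a$ for $0\le a\le1$.
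\end{proof}

\subsection{Proofs of Lemma \ref{lem:plug} and Theorem \ref{thm:null}}
\begin{proof}[Proof of Lemma \ref{lem:plug}]
Let $n_{kl}\ge(c_0n/K)^2$ be the number of positions in the true block $(k,l)$, and put
\[
\varepsilon_{kl}=\frac1L\sum_{\ell=1}^L\bigl|\hat B^{(\ell)}(k,l)-B^{(\ell)}(k,l)\bigr|,\qquad
Q=\sum_{k,l}n_{kl}\,\varepsilon_{kl}^2.
\]
At most $\sqrt{n_{kl}}$ positions of the block lie on the diagonal. So $\hat B^{(\ell)}(k,l)$ has squared bias at most $1/n_{kl}$, and its variance is at most $1/n_{kl}$. By convexity, $\E\varepsilon_{kl}^2\le2/n_{kl}$, and hence $\E Q\le2K^2$. By Markov's inequality, $Q\le K^2\log n$ with probability at least $1-2/\log n$. We work on this event. For large $n$, Assumption \ref{a3} then gives
\[
\max_{k,l}\varepsilon_{kl}\le\frac{K^2\sqrt{\log n}}{c_0n}\le\frac\delta4.
\]

Fix an off-diagonal position in block $(k,l)$ and drop it from the notation. We have $|P-\hat P|\le L\varepsilon_{kl}$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, \eqref{eq:D} gives
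\[
|D-\hat D|\le\frac{|D^2-\hat D^2|}{D}\le\frac{(n-1)L\varepsilon_{kl}}{D}\le\frac{2\varepsilon_{kl}}{\delta}D.
\]
In particular, $\hat D\ge D/2$. By \eqref{eq:id} and \eqref{eq:D},
\[
|\hat R-R|=\frac{|P-\hat P+(D-\hat D)R|}{\hat D}\le2b_n\varepsilon_{kl}+\frac{4b_n\varepsilon_{kl}}{\delta}\le\frac{5b_n\varepsilon_{kl}}{\delta}.
\]
Summing the squares over all off-diagonal positions yields $\|\hat R-R\|_F\le5b_n\sqrt Q/\delta\le10\,\delta^{-3/2}\alpha_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Intersect the events of \eqref{eq:oracle}, Lemma \ref{lem:plug} and Assumption \ref{a4}. The intersection has probability tending to one. On it, the residual built from the output of $\mathcal M$ equals the one built from the true labels, so
\[
\hat T_n(K_s,K_r)\le\|R\|-2+\|\hat R-R\|_F\le(156\,\delta+10)\,\delta^{-3/2}\alpha_n\le88\,\delta^{-3/2}\alpha_n.\qedhere
\]
\end{proof}

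\subsection{Proofs of Lemma \ref{lem:under} and Theorem \ref{thm:power}}
\begin{proof}[Proof of Lemma \ref{lem:under}]
After transposing all matrices if necessary, we may assume $k_s<K_s$. For each true sender community $k$, choose a fitted sender class containing the largest number of its nodes, and let $S_k$ be their intersection. Then $|S_k|\ge c_0n/K^2$. Two communities $k\ne k'$ must choose the same class. By (A1), there is a true receiver community $V$ such that the constant values of $P$ on $S_k\times V$ and on $S_{k'}\times V$ differ by at least $\eta L$. Its size is $|V|\ge c_0n/K$.

The rows of $\hat P$ indexed by $S_k\cup S_{k'}$ are identical, so $\hat P$ has the same average on these two rectangles. On one of them, say $S\times V$, the average of $P-\hat P$ therefore has absolute value at least $\eta L/2$. Testing this submatrix against constant unit vectors gives
\[
\|(P-\hat P)_{S\times V}\|\ge\frac{\eta L}{2}\sqrt{|S||V|}\ge\frac{\sqrt{nL}}{2}\,c_0\eta\,\beta_n.
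\]

On $S\times V$, the factors $D(i,j)$ and $\hat D(i,j)$ in \eqref{eq:id} depend only on $j$. They thus rescale the columns of $R_{S\times V}$ and $\hat R_{S\times V}$ by numbers in $[0,\sqrt{nL}/2]$. The identity \eqref{eq:id} omits only the diagonal part of $P-\hat P$, a matrix of norm at most $L$. Passing to a submatrix does not increase the norm, so
\[
\|(P-\hat P)_{S\times V}\|\le\frac{\sqrt{nL}}{2}\bigl(\|\hat R\|+\|R\|\bigr)+L.
\]
Comparing the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
By \eqref{eq:oracle} and Assumption \ref{a3}, we have $\|R\|+2\sqrt{L/n}\le3$ with probability tending to one. On this event, Lemma \ref{lem:under} gives $\|\hat R\|-2\ge c_0\eta\beta_n-5$ for all underfitted pairs and all labels.
\end{proof}

\section{Proof for the MLDiGoF algorithm}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For large $n$ the true pair is in the list. A pair that precedes it is different from it and satisfies $k_s+k_r\le K_s+K_r$, so it is underfitted. By (C1), (C2) and (A2), for large $n$,
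\[
88\,\delta^{-3/2}\alpha_n<t_n<c_0\eta\,\beta_n-5.
\]
On the intersection of the events in Theorems \ref{thm:null} and \ref{thm:power}, the algorithm therefore rejects every earlier pair and accepts $(K_s,K_r)$. This intersection has probability tending to one.
\end{proof}

\section{Proof for the MLRDiGoF algorithm}
\begin{proof}[Proof of Theorem \ref{thm:ratio}]
We first reprove a deterministic upper bound from \cite{Q26}. On a fitted block $(k,l)$ with $q$ positions, the squares $(A^{(\ell)}(i,j)-\hat B^{(\ell)}(k,l))^2$ sum to $q\hat B^{(\ell)}(k,l)(1-\hat B^{(\ell)}(k,l))$. By the Cauchy--Schwarz inequality over the layers, the block contributes at most $qL/(n-1)$ to $\|\hat R\|_F^2$. Hence $\|\hat R\|\le\sqrt{2nL}$ for all labels.

Also $\hat T_n\ge-2$ always. So for large $n$, on the events of Theorems \ref{thm:null} and \ref{thm:power},
\[
|\hat T_n(m_*)|\le2,\qquad \tfrac12c_0\eta\,\beta_n\le\hat T_n(m)\le\sqrt{2nL}\quad(m<m_*).
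\]
Taking ratios gives both bounds on $r_m$. If $m_*=1$, then $\hat T_n(1)<t_n$ by (C1), and the algorithm returns $(1,1)$. If $m_*>1$, then $\hat T_n(1)\ge t_n$ by (C2). In that case $r_m\le\tau_n$ for $2\le m<m_*$ and $r_{m_*}>\tau_n$, so the algorithm stops at $m_*$.
\end{proof}

\end{document}
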